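# A short proof of the oracle inequality for multivariate orthogonal series regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler (2008) estimated a multivariate regression function by hard thresholding in a system of Haar functions which is orthonormal for the empirical design measure. He proved an oracle inequality for the expected $L_2$ error which holds for every design distribution on the unit cube. This paper gives a short, self-contained proof of that inequality. If the finest dyadic cubes are listed in depth-first order, an estimate with $s$ nonzero coefficients becomes a step function with at most $3s$ jumps. Its $L_2$ error can therefore be compared with its empirical $L_2$ error one step at a time, and for a single step Markov's inequality and a union bound suffice. No result on empirical processes or penalized least squares is used. All constants are explicit and independent of the dimension.

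*AMS classification:* Primary 62G08; secondary 62G05.

*Key words and phrases:* design adapted Haar wavelets, hard thresholding, oracle inequality, random design, step functions.

## 1 Introduction

**1.1 Nonparametric regression.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$, and let $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. If an estimate $m_n$ computed from the $n$ observations is used in place of $m$ to predict $Y$, the mean squared prediction error grows by the *$L_2$ error*

$$\int|m_n(x)-m(x)|^2\mu(dx).$$

We are interested in bounds on its expectation which require nothing of $\mu$.

**1.2 Orthonormal series estimates.** Thresholding estimates expand the data in an orthonormal system and keep only the large coefficients. Since $\mu$ is unknown, Kohler (2008) uses Haar functions which are orthonormal with respect to the empirical distribution $\mu_n$ of $X_1,\dots,X_n$. Orthonormality then gives access to the error in $L_2(\mu_n)$. The difficulty is to pass to the error in $L_2(\mu)$, because both the system and the retained coefficients depend on the data.

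Theorem 1 in Kohler (2008) shows that the truncated estimate is nevertheless, up to a logarithmic factor, as good as a piecewise constant fit on the best partition into dyadic cubes.

**1.3 Description of the main result.** We give a new proof of this theorem, for the same estimate and under the same assumptions. The constants are explicit, and the factor $4$ in front of the approximation error becomes $3$.

The Haar functions are attached to the nodes of a binary tree. When the leaves are read from left to right, each Haar function changes its value at most three times. So an estimate with $s$ nonzero coefficients is constant on each of at most $3s+1$ blocks of consecutive leaves. We show that with high probability

$$\int_B|c-m|^2\,d\mu\le 2\int_B|c-m|^2\,d\mu_n+const\cdot\frac{\log n}{n}$$

for all blocks $B$ and all constants $c$ in the range of the truncation. Adding these inequalities takes us from $\mu_n$ to $\mu$ at a cost of order $\log(n)/n$ per retained coefficient. What remains is an inequality for thresholding a single real number.

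**1.4 Discussion of related results.** The proof in Kohler (2008) follows the univariate theory in Kohler (2003) and in Chapter 18 of Györfi et al. (2002). It identifies the estimate as a penalized least squares estimate and bounds the empirical error by a result of van de Geer (2001). For each number of retained coefficients it then counts the possible partitions, bounds the covering numbers of the resulting union of linear spaces, and applies an entropy integral inequality from Kohler (2006). Finally the tail bounds are summed and integrated. The proof below has none of these steps.

The entropy inequality could also be avoided by discretizing the whole estimate, in the manner of Barron (1991). One would still have to describe and count the candidate functions of each size and to sum over the sizes. Here the union bound runs only over single steps, and it does not refer to the estimate.

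Among later results, Luo, Horiguchi and Ma (2026) give an oracle inequality in the empirical norm for soft thresholding in empirical Haar systems. Xu, Ghosh and Tan (2026) obtain oracle inequalities in $L_2(\mu)$ for least squares trees with data-dependent splits, using localized Rademacher complexities. Both papers concern other estimates. We know of no other proof of Kohler's theorem.

The individual devices used below are not new. Depth-first ordering reduces denoising on a graph to denoising on a chain in Madrid Padilla et al. (2018). Scott and Nowak (2006) add up cellwise deviation bounds for dyadic classification trees, and Boysen et al. (2009) analyze step function estimates in fixed design by bounding the noise on all intervals. The coefficientwise analysis of thresholding, on the event that all noise coefficients are small, goes back to Donoho and Johnstone (1994) and Donoho et al. (1995). Lemma 1 is the part of Kohler's Lemma 1 which we need. Lemma 2 combines Chernoff's method with the quantile grid familiar from the Glivenko–Cantelli theorem, and Lemma 3 is a standard sub-Gaussian bound. All three are proved in full. Our contribution is the observation that, after ordering the leaves, these elementary facts give the whole theorem.

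**1.5 Notation.** We write $1_A$ for the indicator function of a set $A$, $|A|$ for its cardinality, and $\log$ for the natural logarithm. Furthermore,

$$\langle f,g\rangle_n=\int fg\,d\mu_n=\frac1n\sum_{i=1}^nf(X_i)g(X_i),\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|^2=\int f^2\,d\mu .$$

**1.6 Outline.** Section 2 recalls the orthonormal system and the estimate. The theorem is stated in Section 3, and Section 4 contains the proofs.

## 2 The orthonormal system in $L_2(\mu_n)$

We describe Kohler's construction in terms of a binary tree. Set $\ell=\lceil\log_2(n)/d\rceil$. The root, at depth zero, is $[0,1]^d$. A node $C$ at depth $t<d\ell$ is halved in coordinate $1+(t\bmod d)$. Its left child $C^-$ is the lower half, and its right child $C^+$ is the upper half, which contains the cut. The leaves are the $M=2^{d\ell}$ dyadic cubes of side length $2^{-\ell}$. The tree does not depend on the data.

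To each inner node $C$ belongs the unbalanced Haar function (cf. Girardi and Sweldens (1997))

$$h_C=\mu_n(C^+)\cdot1_{C^-}-\mu_n(C^-)\cdot1_{C^+}.\tag{1}$$

It satisfies $\int h_C\,d\mu_n=0$. Two different inner nodes are either disjoint, or one of them lies in a child of the other. Hence the $h_C$ and the constant function $1$ are pairwise orthogonal in $L_2(\mu_n)$. Discarding those of norm zero and normalizing the others gives an orthonormal system $f_1=1,f_2,\dots,f_K$. Since $L_2(\mu_n)$ has dimension at most $n$, we have $K\le n$.

For a threshold $\delta$ and a truncation level $L>0$ put $\eta_\delta(u)=u\cdot1_{\{|u|>\delta\}}$ and

$$\hat a_j=\frac1n\sum_{i=1}^nY_if_j(X_i),\qquad \tilde m_n=\sum_{j=1}^K\eta_\delta(\hat a_j)f_j,\qquad m_n=\max\{-L,\min\{\tilde m_n,L\}\}.\tag{2}$$

The estimate is compared with piecewise constant functions on the following partitions. The only member of $\Pi_1$ is $\{[0,1]^d\}$. A member of $\Pi_{k+1}$ arises from a member of $\Pi_k$ when one cube of side length at least $2^{-\ell+1}$ is replaced by its $2^d$ dyadic subcubes. By $\mathcal G_c\circ\pi$ we denote the functions which are constant on each set of the partition $\pi$. They have short expansions:

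**Lemma 1** *For every $k$ and every $\pi\in\Pi_k$ there is a set $J\subseteq\{1,\dots,K\}$ with $|J|\le|\pi|$ and*

$$\mathcal G_c\circ\pi\subseteq \operatorname{span}\{f_j:j\in J\}\quad\text{in }L_2(\mu_n).$$

We prove this in Section 4.1.

## 3 Rate of convergence

The assumptions are those of Kohler (2008), with constants $R,\sigma_0,L>0$:

**(A1)** $X\in[0,1]^d$ almost surely.

**(A2)** $R^2\,\mathbf E\{\exp((Y-m(X))^2/R^2)-1\,|\,X\}\le\sigma_0^2$ almost surely.

**(A3)** $|m(x)|\le L$ for all $x\in[0,1]^d$.

**Theorem 1** *Assume (A1), (A2) and (A3). Let $m_n$ be given by (2) with $\delta=\sqrt{c_1\log(n)/n}$, where*

$$c_1\ge\max\{192L^2,\;100(R^2+\sigma_0^2)\}.\tag{3}$$

*Then for all $n$ and $d$*

$$\mathbf E\int|m_n-m|^2\,d\mu\le\min_{k\in\{1,\dots,n\}}\,\min_{\pi\in\Pi_k}\left\{4c_1\log(n)\frac{|\pi|}{n}+3\inf_{f\in\mathcal G_c\circ\pi}\int|f-m|^2\,d\mu\right\}+\frac{12L^2}{n}.$$

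**Remark 1.** Replacing $3$ by $4$ gives Theorem 1 in Kohler (2008), with $c_2=12L^2$. There $c_1$ has to be sufficiently large in terms of $L$, $R$ and $\sigma_0$ (see his Remark 5), and (3) makes this explicit. His rates of convergence for smooth and piecewise smooth regression functions are deduced from the theorem by choosing $\pi$, so they need no new argument.

**Remark 2.** The proof makes no use of the geometry of the cubes or the depth of the tree. It applies, with the same constants, to any finite binary tree of measurable sets which is fixed before the data are seen and in which every inner node is the disjoint union of its children. The minimum then runs over all partitions obtained by pruning the tree.

## 4 Proofs

### 4.1 Proof of Lemma 1

The partition $\pi$ is reached from $\{[0,1]^d\}$ in $|\pi|-1$ steps, each of which replaces an inner node $C$ by $C^-$ and $C^+$. By (1),

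$$\mu_n(C)\cdot1_{C^-}=\mu_n(C^-)\cdot1_C+h_C,\qquad 1_{C^+}=1_C-1_{C^-}.$$

So in $L_2(\mu_n)$ both new indicator functions lie in the span of $1_C$ and $h_C$ (if $\mu_n(C)=0$, both are zero). Starting with $f_1=1$, we therefore need at most one further $f_j$ per step. $\square$

### 4.2 Proof of Theorem 1

Since $|m_n-m|\le2L$, the theorem is trivial for $n=1$. From now on $n\ge2$, and the assumptions of the theorem are in force.

Number the leaves $Q_1,\dots,Q_M$ from left to right, so that for every inner node $C$ the leaves in $C^-$ come immediately before those in $C^+$. A union $Q_a\cup Q_{a+1}\cup\dots\cup Q_b$ of consecutive leaves is called a *block*. In particular, every node is a block.

We use one lemma about the design and one about the noise.

**Lemma 2** *With probability at least $1-1/n$, all blocks $B$ and all $c\in[-L,L]$ satisfy*

$$\int_B|c-m|^2\,d\mu\le2\int_B|c-m|^2\,d\mu_n+64L^2\,\frac{\log n}{n}.\tag{4}$$

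**Proof.** Let $g$ be a fixed measurable function with values in $[0,1]$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbf E\exp\Big(-\sum_{i=1}^ng(X_i)\Big)\le\Big(1-\frac12\int g\,d\mu\Big)^n\le\exp\Big(-\frac n2\int g\,d\mu\Big).$$

Markov's inequality gives

$$\mathbf P\Big\{\int g\,d\mu>2\int g\,d\mu_n+\frac{8\log n}{n}\Big\}\le n^{-4}.\tag{5}$$

Put $t_0=0$ and $t_r=\mu(Q_1\cup\dots\cup Q_r)$. Mark the leaf $Q_r$ if $(t_{r-1},t_r]$ contains one of the numbers $1/n,2/n,\dots,1$. At most $n$ leaves are marked, and a block without a marked leaf has $\mu$-measure less than $1/n$.

Apply (5) to the functions $g=1_{B'}\,|c'-m|^2/(4L^2)$, where $B'$ is a block whose first and last leaves are marked, and $c'$ is the midpoint of one of $n$ equal subintervals of $[-L,L]$. There are at most $n^3$ such functions, and they are not random. So with probability at least $1-1/n$,

$$\int_{B'}|c'-m|^2\,d\mu\le2\int_{B'}|c'-m|^2\,d\mu_n+32L^2\,\frac{\log n}{n}\quad\text{for all such }B',c'.\tag{6}$$

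Now let $B$ and $c$ be arbitrary. Let $B'\subseteq B$ run from the first to the last marked leaf of $B$. If there is no marked leaf in $B$, take $B'=\emptyset$, for which (6) is trivial. Choose a midpoint $c'$ with $|c-c'|\le L/n$. Then $\mu(B\setminus B')\le2/n$, and $|c-m|^2$ and $|c'-m|^2$ differ by at most $4L^2/n$. Hence

$$\int_B|c-m|^2\,d\mu\le\int_{B'}|c'-m|^2\,d\mu+\frac{12L^2}{n},\qquad \int_{B'}|c'-m|^2\,d\mu_n\le\int_B|c-m|^2\,d\mu_n+\frac{4L^2}{n}.$$

Since $12+2\cdot4\le32\log n$, (6) implies (4). $\square$

**Lemma 3** *Set $a_j=\langle m,f_j\rangle_n$. With probability at least $1-2/n$,*

$$|\hat a_j-a_j|\le\delta/5\quad\text{for }j=1,\dots,K.\tag{7}$$

**Proof.** Write $\epsilon=Y-m(X)$, $w=\epsilon^2/R^2$ and $v=R^2+\sigma_0^2$, and let $\lambda\in\mathbb R$. We use Taylor's formula, then $|\lambda\epsilon|\le(\lambda^2R^2+w)/2$ and $we^{w/2}\le e^w-1$ (that is, $w/2\le\sinh(w/2)$). This gives

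$$e^{\lambda\epsilon}\le1+\lambda\epsilon+\frac{\lambda^2\epsilon^2}{2}e^{|\lambda\epsilon|}\le1+\lambda\epsilon+\frac{\lambda^2}{2}e^{\lambda^2R^2/2}\,R^2(e^w-1).$$

By $\mathbf E\{\epsilon|X\}=0$ and (A2),

$$\mathbf E\{e^{\lambda\epsilon}|X\}\le1+\frac{\lambda^2\sigma_0^2}{2}e^{\lambda^2R^2/2}\le e^{\lambda^2v/2}.$$

Condition on $X_1,\dots,X_n$. Then $K$ and the $f_j$ are fixed, and the errors $\epsilon_i=Y_i-m(X_i)$ are independent. From $\hat a_j-a_j=\frac1n\sum_i\epsilon_if_j(X_i)$ and $\|f_j\|_n=1$ we get

$$\mathbf E\{e^{\lambda(\hat a_j-a_j)}|X_1,\dots,X_n\}\le e^{\lambda^2v/(2n)}.$$

Markov's inequality with $\lambda=\pm n\delta/(5v)$, together with (3), yields

$$\mathbf P\{|\hat a_j-a_j|>\delta/5\,|\,X_1,\dots,X_n\}\le2e^{-n\delta^2/(50v)}\le2n^{-2}.$$

Sum over the $K\le n$ indices and take the expectation. $\square$

**Proof of Theorem 1.** Fix $k$, a partition $\pi\in\Pi_k$ and a function $f\in\mathcal G_c\circ\pi$. By Lemmas 2 and 3 there is an event of probability at least $1-3/n$ on which (4) and (7) hold. We argue on this event.

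*In the first step we pass from $\mu$ to $\mu_n$.* Let $s$ be the number of indices $j$ with $|\hat a_j|>\delta$. Along $Q_1,\dots,Q_M$, a function $h_C$ changes its value at most three times: on entering $C^-$, on passing to $C^+$, and on leaving $C^+$. Therefore $[0,1]^d$ splits into at most $3s+1$ blocks on each of which $\tilde m_n$, and hence $m_n$, is constant.

Apply (4) to each of these blocks, with $c$ the value of $m_n$ there, and add. By (3) we have $64L^2\log(n)/n\le\delta^2/3$, and by (A3) we have $|m_n-m|\le|\tilde m_n-m|$. Thus

$$\|m_n-m\|^2\le2\|\tilde m_n-m\|_n^2+(s+1)\delta^2.\tag{8}$$

*In the second step we consider a single coefficient* and show

$$2\big(\eta_\delta(\hat a_j)-a_j\big)^2+\delta^2\,1_{\{|\hat a_j|>\delta\}}\le3\min\{a_j^2,\delta^2\}.\tag{9}$$

If $|\hat a_j|>\delta$, then by (7) the left-hand side is at most $\frac{27}{25}\delta^2$. Also $|a_j|\ge\frac45\delta$, so the right-hand side is at least $\frac{48}{25}\delta^2$. If $|\hat a_j|\le\delta$, then the left-hand side equals $2a_j^2$. This is at most $3a_j^2$, and it is at most $\frac{72}{25}\delta^2\le3\delta^2$ because $|a_j|\le\frac65\delta$.

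*In the third step we sum over the coefficients.* The remainder $\rho=m-\sum_{j=1}^Ka_jf_j$ is orthogonal in $L_2(\mu_n)$ to every $f_j$. With $J$ from Lemma 1, Pythagoras' theorem gives

$$\|\tilde m_n-m\|_n^2=\|\rho\|_n^2+\sum_{j=1}^K\big(\eta_\delta(\hat a_j)-a_j\big)^2,\qquad \|f-m\|_n^2\ge\|\rho\|_n^2+\sum_{j\notin J}a_j^2 .$$

Together with (8) and (9) this yields

$$\begin{aligned}\|m_n-m\|^2&\le2\|\rho\|_n^2+3\sum_{j=1}^K\min\{a_j^2,\delta^2\}+\delta^2\\&\le3\Big(\|\rho\|_n^2+\sum_{j\notin J}a_j^2\Big)+(3|J|+1)\,\delta^2\\&\le3\|f-m\|_n^2+4|\pi|\,\delta^2 .\end{aligned}$$

Outside the event we use $\|m_n-m\|^2\le4L^2$. Since $f$ is not random, $\mathbf E\|f-m\|_n^2=\|f-m\|^2$, and we arrive at

$$\mathbf E\|m_n-m\|^2\le3\|f-m\|^2+4c_1\log(n)\frac{|\pi|}{n}+\frac{12L^2}{n}.$$

Taking the infimum over $f$, $\pi$ and $k$ completes the proof. $\square$
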